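# A Short Proof of Uniform Asymptotic Normality for the Dissimilarity of Two Urns

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in microbial ecology is how much of one population is missed by a sample from another. Hampton and Lladser measured this by the probability that $k$ draws from the second population all differ from a single draw from the first. They proved that the natural unbiased estimator of this probability is asymptotically normal, uniformly over all $k$ up to the sample size. We derive their theorem from one deterministic inequality, which compares a ratio of binomial coefficients with a tangent line. The proof uses no theory of U-statistics and treats small and large $k$ together. It also needs less: the sample sizes $m$ and $n$ only have to satisfy $m=o(n^2)$, and this cannot be relaxed to $m=O(n^2)$. The same method gives uniform almost sure convergence of the estimator and uniform consistency of its jackknife variance.

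## Introduction

A sample from a diverse community rarely contains all of its species, so one wants to know the total weight of those it misses. For a single community, this question goes back to Turing and Good [1]. Unbiased estimators of the expected missing weight were given by Robbins [2] and Starr [3], and their optimality was studied by Clayton and Frees [4].

Hampton and Lladser [5] considered two communities, with the species missed in one weighted by their abundance in the other; see also Hampton's dissertation [6]. Their estimator of this *dissimilarity* is a U-statistic whose order $k$ may be as large as the sample. Their analysis culminates in a central limit theorem that is uniform in $k$ [5, Theorem 5]. Its proof uses Hoeffding's exact variance formula [7], asymptotics for the hypergeometric weights in that formula, and exponential estimates for its variance components. It then compares the estimator with its projection, separately for $k$ below and above a logarithmic threshold, and applies the Berry–Esseen inequality. We know of no later proof. There are now general results for U-statistics of growing order [8–10], built on the Hoeffding decomposition. The normality criterion of [8, Theorem 1] and the jackknife theorem of [9] require the order to be negligible relative to the sample size.

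In this manuscript we prove the theorem by the delta method. The estimator is close to its plug-in version, and the functions $t\mapsto(1-t)^k$ have first and second derivatives bounded uniformly in $k$ as long as $t$ stays away from zero.

Comparing a U-statistic with its plug-in version is an old idea [7]. The closest use of it that we know is by Zhang [11] and Zhang and Grabchak [12], for diversity indices of one population, and our inequality (5) is a variant of an estimate in the proof of [12, Lemma 2]. What we add is a second-order bound that holds for every $k$ and every possible sample. It controls the remainder in mean square, so the variance of the estimator never has to be computed.

### Probabilistic Formulation and Inference Problem

Urn-$x$ and urn-$y$ contain balls of colors $i=1,2,\ldots$ in fixed unknown proportions $p_i$ and $q_i$. We observe independent draws $X_1,\ldots,X_m$ from urn-$x$ and $Y_1,\ldots,Y_n$ from urn-$y$. (The sample sizes are called $n_x$ and $n_y$ in [5].) The parameter of interest is

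$$\theta(k):=\mathbb P\big(X_1\notin\{Y_1,\ldots,Y_k\}\big)=\sum_i p_i(1-q_i)^k .$$

Its limit $\theta(\infty)$ is the total weight in urn-$x$ of the colors that urn-$y$ lacks. We write $I:=\{i:p_iq_i>0\}$ for the set of shared colors, $\mathbb V$ for variance, and $k=1:n$ for $k\in\{1,\ldots,n\}$.

## Results

Let $\hat p_i$ and $\hat q_i$ be the proportions of color $i$ in the two samples, and let $N_i:=n\hat q_i$. For $k=1:n$, the estimator of [5], with its terms grouped by color, is

$$\hat\theta(k):=\sum_i\hat p_i\,W_k(i),\qquad W_k(i):=w_{n,k}(N_i),\qquad w_{n,k}(j):=\frac{\binom{n-j}{k}}{\binom nk}. \tag{1}$$

Here $W_k(i)$ is the fraction of the $k$-subsets of the $y$-draws that avoid color $i$. It has mean $(1-q_i)^k$ and is independent of $\hat p_i$, so $\hat\theta(k)$ is unbiased.

Our main goal is Theorem 4. We also treat the other properties of $\hat\theta(k)$ studied in [5], beginning with [5, Theorem 2].

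**Theorem 1.** *(Optimality.) If $m\ge1$ and $n\ge k$, then $\hat\theta(k)$ has the least variance among unbiased estimators of $\theta(k)$ for every pair of urns, and no other unbiased estimator has this property. If $m=0$ or $n<k$, then $\theta(k)$ cannot be estimated without bias.*

The next result implies the convergence in probability of [5, Theorem 3].

**Theorem 2.** *(Uniform almost sure convergence.) For any two urns, $\max_{k=1:n}|\hat\theta(k)-\theta(k)|\to0$ almost surely as $m,n\to\infty$, at arbitrary relative rates.*

Let $\hat\theta_{x,r}(k)$ and $\hat\theta_{y,r}(k)$ denote the estimator recomputed without $X_r$ and without $Y_r$, respectively. The delete-1 jackknife of [5] is $S^2(k):=S_x^2(k)+S_y^2(k)$, where

$$S_x^2(k):=\frac{m-1}{m}\sum_{r=1}^m\big(\hat\theta_{x,r}(k)-\hat\theta(k)\big)^2,\qquad S_y^2(k):=\frac{n-1}{n}\sum_{r=1}^n\big(\hat\theta_{y,r}(k)-\hat\theta(k)\big)^2,$$

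except that $S_y^2(n):=0$. The remaining results use the following conditions:

- **(a)** $I$ is finite.
- **(b)** $I$ is not empty.
- **(c)** $\theta(\infty)>0$.
- **(d)** $m,n\to\infty$ with $m=o(n^2)$.

Conditions (a) and (c) are those of [5]. Conditions (b) and (d) are weaker than their namesakes there, which ask for two shared colors with different values of $q_i$, and for $m=\Theta(n)$.

**Theorem 3.** *(Consistency of the jackknife.) Under (a)–(d),*

$$\max_{k=1:n}\left|\frac{S^2(k)}{\mathbb V(\hat\theta(k))}-1\right|\to0\quad\text{in probability.}$$

*Under (a)–(c) alone, $S^2(k)/\mathbb V(\hat\theta(k))\to1$ in probability as $m,n\to\infty$, for each fixed $k$ such that $p_i(1-q_i)^{k-1}$ is not constant over the colors of urn-$y$.*

The last proviso is absent from [5, Theorem 4]. We explain in the Discussion why it cannot simply be dropped. Finally, the following contains [5, Theorem 5].

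**Theorem 4.** *(Uniform asymptotic normality.) Let $\Phi$ be the standard normal distribution function. Under (a)–(d),*

$$\max_{k=1:n}\ \sup_{t\in\mathbb R}\left|\mathbb P\left(\frac{\hat\theta(k)-\theta(k)}{\sqrt{\mathbb V(\hat\theta(k))}}\le t\right)-\Phi(t)\right|\to0. \tag{2}$$

## Discussion

By Theorems 3 and 4, the denominator in (2) may be replaced by $S(k)$. Under (a)–(d), normal confidence intervals based on the jackknife are therefore asymptotically valid for any deterministic choice of $k\le n$. This includes $k=n$, the value used for the microbiome data in [5].

The exponent in (d) is sharp. Consider

$$p=\big(\tfrac14,\tfrac12,\tfrac14\big),\qquad q=\big(\tfrac13,\tfrac23,0\big),\qquad k=2,\qquad m=n^2. \tag{3}$$

These urns satisfy (a)–(c), even in the stronger form of [5]. We show below that, in distribution,

$$n\big(\hat\theta(2)-\theta(2)\big)\to\tau Z'+\frac{Z^2-1}{6},\qquad n^2S^2(2)\to\tau^2+\frac{Z^2}{9}, \tag{4}$$

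where $\tau$ is a constant and $Z,Z'$ are independent standard normal variables. The first limit has a nonzero third central moment, so no rescaling makes it normal, and (2) fails. The second limit is not constant, so the ratio of $S^2(2)$ to a deterministic sequence cannot tend to $1$ in probability.

In particular, [5, Theorem 4] needs an additional hypothesis. Its proof divides by a variance component, $\xi_{0,1}(k)$, which vanishes exactly when the proviso in Theorem 3 fails. This does not affect [5, Theorem 5], where $m=\Theta(n)$.

These comparisons refer to the arXiv version of [5]; we have not seen the text of a correction that the journal published in 2014. According to its abstract and to [5], the dissertation [6] contains uniform results for the jackknife and results for sample sizes of different orders. We have not compared its hypotheses with ours, and we claim no priority for those refinements.

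## Materials and Methods

The key idea is Lemma 5, which says that $W_k(i)$ is a linear function of $\hat q_i$ up to an error bounded independently of $k$. Summing over colors gives Theorem 2. It also gives Lemma 6, which writes $\hat\theta(k)-\theta(k)$ as a sum of small independent terms plus a negligible remainder. The proof of Theorem 4 rests on these two lemmas alone and does not use Theorems 1–3. For Theorem 3, we write the jackknife in terms of two empirical standard deviations.

Besides the law of large numbers and Slutsky's theorem, we use the bounded case of Lindeberg's theorem [13]: *if each row of a triangular array consists of independent centered variables with total variance $1$, all bounded in absolute value by a constant that tends to $0$ with the row, then the row sums converge in distribution to a standard normal.* Since $\Phi$ is continuous, the distribution functions then converge uniformly.

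Throughout, $0^0=1$, $\|\cdot\|_2$ is the $L^2$-norm, and

$$f_k(i):=(1-q_i)^k,\qquad\delta:=\frac1m+\frac1n .$$

If $q_i=0$, then $W_k(i)=f_k(i)=1$ almost surely.

**Proof of Theorem 1.** This is the argument of Halmos [14] used in [5], in condensed form. Let $T$ be unbiased, and let $\bar T$ be its average over all reorderings of each sample. Then $\bar T$ is the conditional expectation of $T$ given the vectors $a,b$ of color counts of the two samples. Write $\bar T-\hat\theta(k)=h(a,b)$. For urns with colors in $\{1,\ldots,d\}$, in multi-index notation,

$$\sum_{a,b}h(a,b)\binom ma\binom nb p^aq^b=0 .$$

This polynomial is homogeneous in $p$ and in $q$ separately. It therefore vanishes on the whole open positive orthant, so its coefficients are zero. As $d$ is arbitrary, $\bar T=\hat\theta(k)$, and hence $\mathbb V(T)=\mathbb V(\hat\theta(k))+\|T-\hat\theta(k)\|_2^2$. This gives optimality. It also gives uniqueness, because every data set has positive probability under some pair of urns.

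For the last claim, take $p=(u,1-u)$ and $q=(v,1-v)$. The mean of any statistic is a polynomial of degree at most $m$ in $u$ and at most $n$ in $v$, whereas $\theta(k)=u(1-v)^k+(1-u)v^k$ has degrees $1$ and $k$. $\square$

**Lemma 5.** *Let $1\le k\le n$ and $0\le j\le n$, and put $t:=j/n$. Then*

$$0\le(1-t)^k-w_{n,k}(j)\le\frac1n\binom k2(1-t)^{k-1}, \tag{5}$$

*and, for every $0<q\le1$,*

$$\big|w_{n,k}(j)-(1-q)^k+k(1-q)^{k-1}(t-q)\big|\le\frac4{q^2}\Big((t-q)^2+\frac1n\Big). \tag{6}$$

*Proof.* We have

$$w_{n,k}(j)=\prod_{l=0}^{k-1}\frac{(n-j-l)^+}{n-l}.$$

The factor with index $l$ is nonnegative and lies between $1-t-l/n$ and $1-t$. Replace the factors by $1-t$ one at a time. Step $l$ increases the product by at most $(l/n)(1-t)^{k-1}$, which proves (5).

Let $\ell(t):=(1-q)^k-k(1-q)^{k-1}(t-q)$ be the tangent line to $(1-t)^k$ at $q$. The left side of (6) is $|w_{n,k}(j)-\ell(t)|$. It is zero for $k=1$, so let $k\ge2$.

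Suppose that $t\ge q/2$. Since $\binom k2s^2(1-s)^{k-2}$ is a binomial probability,

$$\binom k2(1-s)^{k-2}\le\frac4{q^2}\qquad\text{for }q/2\le s\le1 .$$

Hence the right side of (5) is at most $4/(q^2n)$. Also, by Taylor's theorem, for some $s$ between $t$ and $q$,

$$0\le(1-t)^k-\ell(t)=\binom k2(1-s)^{k-2}(t-q)^2\le\frac4{q^2}(t-q)^2 .$$

These two bounds give (6).

If instead $t<q/2$, then $\ell(t)\ge0$, and $\ell(t)\le(1-t)^k\le1$ by convexity. So $|w_{n,k}(j)-\ell(t)|\le1\le4(t-q)^2/q^2$. $\square$

Since $kq(1-q)^{k-1}$ is also a binomial probability, $k(1-q)^{k-1}\le1/q$. Thus (6) implies

$$\max_{k=1:n}|W_k(i)-f_k(i)|\le\frac5{q_i^2}\Big(|\hat q_i-q_i|+\frac1n\Big),\qquad i\in I. \tag{7}$$

**Proof of Theorem 2.** Because $0\le W_k\le1$ and $\sum_i|\hat p_i-p_i|=2\sum_i(p_i-\hat p_i)^+$,

$$\max_{k=1:n}|\hat\theta(k)-\theta(k)|\le2\sum_i(p_i-\hat p_i)^++\sum_{i\in I}p_i\max_{k=1:n}|W_k(i)-f_k(i)| .$$

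In each sum, the $i$-th term is at most $p_i$, and it tends to zero almost surely by the strong law of large numbers and (7). By dominated convergence, the first sum tends to zero almost surely as $m\to\infty$, and the second as $n\to\infty$. $\square$

From now on assume (a)–(c), and let $c:=\min_{i\in I}q_i>0$. Put $g_k(i):=kp_i(1-q_i)^{k-1}$ for $i\in I$, and $g_k(i):=0$ otherwise. Then $0\le f_k\le1$ and $0\le g_k\le1/c$. The linear part of $\hat\theta(k)-\theta(k)$ is

$$L_k:=\frac1m\sum_{r=1}^m\big(f_k(X_r)-\mathbb Ef_k(X_r)\big)-\frac1n\sum_{r=1}^n\big(g_k(Y_r)-\mathbb Eg_k(Y_r)\big).$$

Its variance and the corresponding remainder are

$$\sigma_k^2:=\frac{\mathbb V(f_k(X_1))}{m}+\frac{\mathbb V(g_k(Y_1))}{n},\qquad R_k:=\hat\theta(k)-\theta(k)-L_k .$$

**Lemma 6.** *There is a finite constant $C$, depending only on the urns, such that for all $m,n\ge1$ and $k=1:n$,*

$$\Big|\sqrt{\mathbb V(\hat\theta(k))}-\sigma_k\Big|\le\|R_k\|_2\le C\delta,\qquad\mathbb V(f_k(X_1))\ge\frac1C .$$

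*Proof.* The first inequality is the triangle inequality in $L^2$, since $\hat\theta(k)$ is unbiased.

For the second, note that $L_k=\sum_i(\hat p_i-p_i)f_k(i)-\sum_i(\hat q_i-q_i)g_k(i)$. By (1), almost surely,

$$R_k=\sum_{i\in I}(\hat p_i-p_i)\big(W_k(i)-f_k(i)\big)+\sum_{i\in I}p_i\Big(W_k(i)-f_k(i)+k(1-q_i)^{k-1}(\hat q_i-q_i)\Big). \tag{8}$$

Applying (7) to the first sum and (6) to the second gives

$$|R_k|\le\frac9{c^2}\sum_{i\in I}\Big((\hat p_i-p_i)^2+(\hat q_i-q_i)^2+\frac1n\Big).$$

The fourth central moment of a binomial proportion based on $n$ trials is at most $n^{-2}$. Hence $\|(\hat q_i-q_i)^2\|_2\le1/n$, and likewise $\|(\hat p_i-p_i)^2\|_2\le1/m$. It follows that $\|R_k\|_2\le18|I|\delta/c^2$.

Finally, $f_k(X_1)$ equals $1$ with probability $\theta(\infty)$ and is at most $1-c$ otherwise. Therefore

$$\mathbb V(f_k(X_1))=\tfrac12\,\mathbb E\big[(f_k(X_1)-f_k(X_2))^2\big]\ge c^2\,\theta(\infty)\big(1-\theta(\infty)\big),$$

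which is positive by (b) and (c). $\square$

**Proof of Theorem 4.** Lemma 6 gives $\sigma_k^2\ge1/(Cm)$. So, by (d),

$$\max_{k=1:n}\frac{\delta}{\sigma_k}\le\sqrt C\Big(\frac1{\sqrt m}+\frac{\sqrt m}{n}\Big)\to0. \tag{9}$$

Take any sequence of pairs $(m,n)$ satisfying (d), and any choice of $k=k(m,n)\le n$. Then $L_k/\sigma_k$ is a sum of independent centered variables with total variance $1$, each bounded in absolute value by $\delta/(c\sigma_k)\to0$. By Lindeberg's theorem, it converges in distribution to a standard normal.

By Lemma 6 and (9), $R_k/\sigma_k\to0$ in $L^2$ and $\sqrt{\mathbb V(\hat\theta(k))}/\sigma_k\to1$. Slutsky's theorem now shows that the supremum over $t$ in (2) tends to zero along the sequence. Choosing $k(m,n)$ to attain the maximum in (2) completes the proof. $\square$

**Proof of Theorem 3.** It is enough to show that

$$\max_{k=1:n}|S(k)-\sigma_k|=O_{\mathbb P}(\delta)\qquad\text{as }m,n\to\infty. \tag{10}$$

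Indeed, (10) and Lemma 6 reduce both claims to $\delta/\sigma_k\to0$. For the first claim, this holds uniformly in $k$ by (9). For the second, the proviso says that $\mathbb V(g_k(Y_1))>0$, so $\sigma_k^2$ is at least a positive constant times $\delta$.

Merging the colors exclusive to urn-$x$ into one, and likewise for urn-$y$, changes neither $S(k)$ nor $\sigma_k$. We may thus assume that there are finitely many colors. All $O_{\mathbb P}$ bounds below refer to the maximum over $k$.

Let $\mathrm{sd}_\mu(F)$ be the standard deviation of a function $F$ under a distribution $\mu$. It is a seminorm in $F$, and its square is $\frac12\sum_{i,j}\mu_i\mu_j(F(i)-F(j))^2$. Hence, if $\hat\mu$ is the empirical distribution of a sample from $\mu$,

$$|\mathrm{sd}_{\hat\mu}(F)-\mathrm{sd}_\mu(f)|\le\max_i|F(i)-f(i)|+\mathrm{sd}_\mu(f)\max_i|\hat\mu_i/\mu_i-1|, \tag{11}$$

where the maxima are over the support of $\mu$.

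For the $x$-data, $\hat\theta_{x,r}(k)=\big(m\hat\theta(k)-W_k(X_r)\big)/(m-1)$. By (7) and (11),

$$S_x(k)=\frac{\mathrm{sd}_{\hat p}(W_k)}{\sqrt{m-1}}=\frac{\mathrm{sd}_p(f_k)}{\sqrt m}+O_{\mathbb P}(\delta). \tag{12}$$

For the $y$-data, we claim that

$$S_y(k)=\frac{\mathrm{sd}_q(g_k)}{\sqrt n}+O_{\mathbb P}(\delta). \tag{13}$$

This holds for $k=n$, because $S_y(n)=0$ and $0\le g_n\le n(1-c)^{n-1}$. It also holds if urn-$y$ has a single color, since then $S_y(k)=\mathrm{sd}_q(g_k)=0$.

Otherwise, with probability tending to one, $t_i:=(N_i-1)/(n-2)$ lies in $[q_i/2,1]$ for every color $i$ of urn-$y$. On this event, for $k<n$, Pascal's rule gives

$$\hat\theta_{y,r}(k)=\sum_i\hat p_i\,w_{n-1,k}(N_i)+\frac{G_k(Y_r)}{n-1},\qquad G_k(i):=k\hat p_i\,w_{n-2,k-1}(N_i-1).$$

These $n$ values average to $\hat\theta(k)$, because every $k$-subset of the draws survives the same number of deletions. So

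$$S_y(k)=\frac{\mathrm{sd}_{\hat q}(G_k)}{\sqrt{n-1}}. \tag{14}$$

By (5) and the mean value theorem, or trivially if $k=1$, each color $i$ of urn-$y$ satisfies

$$|G_k(i)-g_k(i)|\le\frac{|\hat p_i-p_i|}{q_i}+k^3\Big(1-\frac{q_i}2\Big)^{k-2}\Big(\frac1{n-2}+|t_i-q_i|\Big).$$

This is $O_{\mathbb P}(\sqrt\delta)$, since $k^3(1-q_i/2)^{k-2}$ is bounded in $k$. Now (11) and (14) give (13). Finally, (12), (13) and the triangle inequality in $\mathbb R^2$ give (10). $\square$

**Proof of equation (4).** In the setting (3), let $D:=\hat q_1-\frac13$ and $\tau:=\mathrm{sd}_p(f_2)$. Since $g_2(1)=g_2(2)=\frac13$, the $y$-part of $L_2$ vanishes. By the central limit theorem and the independence of the samples,

$$\big(nL_2,\ nD^2\big)\to\big(\tau Z',\ \tfrac29Z^2\big)\quad\text{in distribution.}$$

For $i=1,2$ we have $W_2(i)=(1-\hat q_i)^2-\hat q_1\hat q_2/(n-1)$, so (8) becomes

$$R_2=\frac34\Big(D^2-\frac{\hat q_1\hat q_2}{n-1}\Big)+O_{\mathbb P}(n^{-3/2}).$$

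As $\hat q_1\hat q_2\to\frac29$, the first limit in (4) follows.

The first equality in (12) shows that $n^2S_x^2(2)\to\tau^2$ in probability. Moreover, $G_2(i)=2\hat p_i(1-t_i)$, so $G_2(1)-G_2(2)=-\frac32D+O_{\mathbb P}(1/n)$. By (14),

$$n^2S_y^2(2)=\frac{n^2}{n-1}\,\hat q_1\hat q_2\big(G_2(1)-G_2(2)\big)^2\to\frac29\cdot\frac94\cdot\frac29\,Z^2=\frac{Z^2}{9}$$

in distribution, which gives the second limit. $\square$
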